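\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\paths}{\mathsf{E}}
\newcommand{\capacity}{\mathsf{C}}
\newcommand{\group}{\mathcal{G}}
\newcommand{\dec}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Priority Coding under Independent Blockages: Superposition Is Optimal up to a Constant Rate Gap and a Sharp Polylogarithmic Outage Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends $m$ prioritized data streams over edge-disjoint paths that are blocked independently, each with its own probability, and stream $j$ may be in outage with probability at most $\eps_j$. This paper studies the best rates over all codes and all assignments of blockage patterns to priority levels. For every fixed $m$ and all sufficiently small targets, this region is enclosed between two explicit convex regions, uniformly in the number of paths and in the blockage probabilities. As a consequence, superposition coding comes within a constant multiple of the largest path capacity of the rates of any code, linear or not, with outage probabilities at most $\eps_j(\ln(1/\eps_j))^{(m-1)/2+\delta}$. Here $\delta>0$ is arbitrary, and the constants depend only on $m$ and $\delta$. The exponent $(m-1)/2$ is shown to be optimal for every $m\ge2$: with any smaller exponent, there are networks of $\paths$ equal-capacity paths on which superposition coding loses order $\sqrt{\paths}$ path capacities.
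\end{abstract}

\section{Introduction}
Delay-sensitive traffic cannot wait for a blocked link to recover, so redundancy must be spread over the network paths before the blockages are known. Multilevel diversity coding (MDC) does this while giving important streams more protection than others. An application specifies the protection it needs through one outage probability per stream.

Dogan, Kadiyala, Shah, Cardone and Fragouli~\cite{source} study this design problem for paths with independent and asymmetric blockages. They assign the blockage patterns to one group per priority level, and allow unlikely patterns to be left out. They determine the capacity region for two given groups and three paths, and find a case in which \emph{superposition coding}, which encodes each stream separately, must be replaced by coding across streams. They also point out the obstacle to a general solution: $m$ levels and $\paths$ paths admit $(m+1)^{2^{\paths}-1}$ groupings, and each poses its own network coding problem.

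The groups, however, are only a means of meeting the outage targets. We therefore optimize over the groups and the code together. Which rates are achievable at given outage probabilities, and how much is coding across streams worth? We answer these questions for independent blockages, any fixed $m$, and targets $\eps_j$ below a threshold that does not depend on the network. Write $L_j=\ln(1/\eps_j)$ and let $\capacity$ be the largest path capacity. Our results are the following.
\begin{itemize}
\item We determine the optimal rate region up to $O(\capacity)$ in each rate and $O(\ln L_j)$ in each $L_j$ (Theorem~\ref{thm:main}). The constants do not depend on the number of paths, their capacities, or their blockage probabilities. A convex program for $m\paths$ allocation variables replaces the search over groupings.
\item We deduce that superposition coding matches every code up to $O(\capacity)$ in rate and a factor $L_j^{(m-1)/2+\delta}$ in outage probability, for any fixed $\delta>0$ (Corollary~\ref{cor:sup}).
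\item We prove that the exponent $(m-1)/2$ cannot be lowered for any $m\ge 2$ (Theorem~\ref{thm:tight}). In the worst case, each additional priority level thus makes joint coding worth another factor of about $\sqrt{\ln(1/\eps)}$.
\end{itemize}
We do not evaluate the constants, and the bounds are not meant to be numerically useful for a handful of paths. Nor do we determine the exact region for prescribed groups.

\subsection{Related Work}
When the decoding requirement depends only on the number of unblocked paths, superposition coding is optimal~\cite{PET,Roche,YeungZhang}. It is not optimal for asymmetric requirements, already with three paths~\cite{Mohajer}. For two levels, exact regions are known when every pattern belongs to a group~\cite{DoganISIT}, for three paths~\cite{source}, and when at most three patterns require only the first stream~\cite{Bidokhti}. All these converses fix the decoding requirements in advance. An outage constraint instead lets the code choose the patterns on which it fails, and these need not have any symmetry. The erasure broadcast results of~\cite{Boucheron,Dana} concern first-order rates when the erasures average out over time.

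Allocation under independent failures has been studied in distributed storage, for one object~\cite{Leong,Ntranos} and for several separately stored classes~\cite{Roshandeh}. Our allocations are a multilevel form of the Chernoff allocations of Ntranos, Caire and Dimakis~\cite{Ntranos}, and our inner bound uses the classical refinement of the Chernoff bound~\cite{BahadurRao,Talagrand}. The new parts are the converse against all joint codes and its tightness.

The converse builds on the level-by-level use of Han and Shearer type inequalities in~\cite{PET,YeungZhang,Jiang}. It also uses the Fourier method for local limit theorems~\cite{Stone}. The codes in our tightness proof are expanding window codes~\cite{Vukobratovic}.

\subsection{Paper Organization}
Section~\ref{sec:model} describes the model and Section~\ref{sec:problem} states the problem. Section~\ref{sec:reduction} derives the structure of the best allocations. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

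\section{System Model and Background}\label{sec:model}
\noindent\textbf{Notation.}
We write $[1\!:\!m]=\{1,\dots,m\}$ and $y^+=\max(y,0)$. Products, ratios and inequalities of vectors are coordinatewise, and $\ip{\cdot}{\cdot}$ is the inner product. For $x\in[0,1]^{\paths}$, $Q_x$ is the law of independent bits with means $x_i$, and $D(x\|y)$ is the divergence of $Q_x$ from $Q_y$ in nats.

\noindent\textbf{Link Blockages.}
There are $\paths$ edge-disjoint paths from the source to the destination. Path $i$ has capacity $c_i\in(0,\capacity]$. Independently of the other paths, it is blocked for the whole transmission with probability $q_i\in(0,1)$. Put $p_i=1-q_i$. The \emph{blockage pattern} $b\in\{0,1\}^{\paths}$ has $b_i=1$ if path $i$ is unblocked, so its law is $P=Q_p$. The source knows $P$ but not $b$.

\noindent\textbf{MDC.}
A code of blocklength $n$ maps independent uniform source sequences $U_1,\dots,U_m$ to packets $X_1,\dots,X_{\paths}$, where $X_i$ has at most $nc_i$ bits. The destination sees $b$ and $X_b=(X_i:b_i=1)$. A sequence of codes has rates $R=(R_1,\dots,R_m)$ if $H(U_j)/n\to R_j$. It \emph{decodes $U_j$ at $b$} if $U_j$ can be recovered from $X_b$ with error probability tending to zero as $n\to\infty$.

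\noindent\textbf{Superposition Coding.}
An \emph{allocation} consists of vectors $a_1,\dots,a_m\in\mathbb{R}_+^{\paths}$ with $\sum_j a_j\le c$. A superposition code encodes each $U_j$ on its own and gives it capacity $a_{ji}$ on path $i$. Decoding $U_j$ at $b$ then requires $\ip{a_j}{b}\ge R_j$. With a maximum distance separable erasure code, this condition is also sufficient.

\section{Problem Formulation}\label{sec:problem}
Following~\cite{source}, a \emph{grouping} consists of disjoint sets of patterns $\group_1,\dots,\group_m$, which need not cover all patterns. A code for the grouping must decode $U_1,\dots,U_j$ at every $b\in\group_j$. Thus $U_j$ is decoded on $\dec_j=\bigcup_{k\ge j}\group_k$, and the \emph{outage probability} of level $j$ is $1-P(\dec_j)$.

\begin{definition}[Outage Capacity Region]
For targets $0<\eps_1\le\dots\le\eps_m<1$, the region $\mathcal{C}(\eps)$ consists of the rate tuples of all codes for all groupings with $1-P(\dec_j)\le\eps_j$ for every $j$. We put $L_j=\ln(1/\eps_j)$.
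\end{definition}

We compare $\mathcal{C}(\eps)$ with regions that refer to neither groups nor codes.

\begin{definition}[Divergence Region]
For $\theta\ge0$, let
\begin{equation}\label{eq:phi}
\varphi(a,\theta)=\min\{\ip{a}{x}: x\in[0,1]^{\paths},\ D(x\|p)\le\theta\}.
\end{equation}
The region $\mathcal{R}(\theta_1,\dots,\theta_m)$ consists of all $R\ge0$ such that some allocation has $R_j\le\varphi(a_j,\theta_j)$ for every $j$.
\end{definition}

The function $\varphi$ is concave and Lipschitz in $a$, and convex and nonincreasing in $\theta$. In particular, $\mathcal{R}$ is convex. In all proofs we scale the rates and capacities so that $\capacity=1$.

\section{Reduction to Water-Filling Allocations}\label{sec:reduction}
We show here that, at an optimal allocation, the minimizers in~\eqref{eq:phi} for the different levels are truncated multiples of a single vector. This is what will let the converse pass from one level to the next.

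For $\eta\in\mathbb{R}_+^{\paths}$, the \emph{tilt} $x=x(\eta)$ is given by
\[
x_i=\frac{p_ie^{-\eta_i}}{q_i+p_ie^{-\eta_i}}\in(0,p_i].
\]
To a tilt we attach the quantities
\begin{align*}
\theta&=D(x\|p), & u&=1+\|\eta\|_\infty,\\
\ell(b)&=\ip{\eta}{x-b}, & V&=\textstyle\sum_i\eta_i^2x_i(1-x_i).
\end{align*}
Under $Q_x$, $\ell$ has mean zero and variance $V$, and
\begin{equation}\label{eq:lr}
Q_x(b)=P(b)\,e^{\theta+\ell(b)}.
\end{equation}

\begin{lemma}\label{lem:tilt}
Every tilt satisfies
\begin{equation}\label{eq:V}
2\theta e^{1-u}\le V\le 2u\theta.
\end{equation}
Moreover, let $a\ge0$, $\theta>0$ and $\varphi(a,\theta)>0$. There is a unique $\gamma>0$ such that $x=x(\gamma a)$ has $D(x\|p)=\theta$. This $x$ is the unique minimizer in~\eqref{eq:phi}, and for all $\theta'\ge0$,
\begin{equation}\label{eq:tangent}
\varphi(a,\theta')\ge\varphi(a,\theta)+(\theta-\theta')/\gamma.
\end{equation}
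\end{lemma}
\begin{proof}
Let $v_i(y)$ be the variance of bit $i$ tilted by $y$. Coordinate $i$ contributes $\int_0^{\eta_i}y\,v_i(y)\,dy$ to $\theta$, and $|(\ln v_i)'|\le1$. The contribution is therefore at most $v_i(\eta_i)e^{\eta_i}\eta_i^2/2$, and at least
\[
v_i(\eta_i)(\eta_i-1+e^{-\eta_i})\ge v_i(\eta_i)\,\eta_i^2/(2+\eta_i).
\]
Summing gives~\eqref{eq:V}.

As $\gamma$ grows, $D(x(\gamma a)\|p)$ increases strictly from $0$ towards $\sum_{i:a_i>0}\ln(1/q_i)$. This limit exceeds $\theta$, since otherwise a vector vanishing on the support of $a$ would be feasible in~\eqref{eq:phi}. So $\gamma$ exists and is unique. By~\eqref{eq:lr}, every $y\in[0,1]^{\paths}$ satisfies
\[
\gamma\ip{a}{y-x}=D(y\|x)+\theta-D(y\|p),
\]
which gives the remaining claims.
\end{proof}

\begin{definition}[Water-Filling Allocation]
An allocation, together with numbers $\gamma_j>0$, is \emph{water-filling} if $\sum_ja_j=c$ and the tilts $x^j=x(\gamma_ja_j)$ satisfy
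\begin{equation}\label{eq:wf}
x^j_i=\min(p_i,\rho_i/\lambda_j)
\end{equation}
for some positive $\rho_i$ and $\lambda_j$. We write $\theta_j,u_j,\ell_j,V_j$ for the quantities attached to $x^j$, and put $r_j=\ip{a_j}{x^j}$.
\end{definition}

Since $a_j\le1$, such an allocation has
\begin{equation}\label{eq:ugamma}
u_j\le1+\gamma_j.
\end{equation}

\begin{prop}\label{prop:wf}
Let $\bar r_j>0$ and $0<\theta_j<\sum_i\ln(1/q_i)$ for all $j$. Maximize $\alpha$ over allocations subject to $\varphi(a_j,\theta_j)\ge\alpha\bar r_j$ for all $j$. The optimal allocation is unique. It is water-filling with $D(x^j\|p)=\theta_j$ and $r_j=\alpha\bar r_j$, and the $a_j$ and $\gamma_j$ depend continuously on $(\theta_j,\bar r_j)_j$.
\end{prop}
\begin{proof}
The allocation $a_j=c/m$ shows that the optimal $\alpha$ is positive. At an optimum, Lemma~\ref{lem:tilt} gives $\gamma_j$ and a unique minimizer $x^j>0$. Hence $\varphi(\cdot,\theta_j)$ is differentiable at $a_j$ with gradient $x^j$.

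Slater's condition holds. Let $\lambda_j\ge0$ and $\rho_i\ge0$ be multipliers for the rate and capacity constraints. Stationarity gives $\sum_j\lambda_j\bar r_j=1$ and
\[
\lambda_jx^j_i\le\rho_i,\quad\text{with equality if }a_{ji}>0.
\]
Some $\lambda_j$ is positive, so every $\rho_i$ is positive. Every $a_j$ is nonzero, so every $\lambda_j$ is positive. All rate and capacity constraints are therefore tight. Since $x^j_i<p_i$ exactly when $a_{ji}>0$, we obtain~\eqref{eq:wf}.

The same multipliers serve every optimal allocation. They determine $x^j$ by~\eqref{eq:wf}, hence $\gamma_ja_j$, and then $r_j=\alpha\bar r_j$ determines $a_j$. So the optimum is unique. A unique maximizer of the continuous function $\min_j\varphi(a_j,\theta_j)/\bar r_j$ over a fixed compact set is continuous in the parameters. So is $\gamma_j$, as the root of a continuous and strictly monotone equation.
\end{proof}

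\section{Outage Capacity Region for $\paths$ Paths}\label{sec:main}
We begin with the outage probability of a single layer of a superposition code.

\begin{prop}\label{prop:ach}
If $0\le a\le1$ and $\theta>0$, then
\[
P\big(\ip{a}{b}<\varphi(a,\theta)-1\big)\le 3e^{-\theta}/\sqrt{\theta}.
\]
\end{prop}
\begin{proof}
We may assume $\varphi(a,\theta)>0$ and take the tilt of Lemma~\ref{lem:tilt}. The event implies $\ell(b)>\gamma\ge u-1$. By the Berry--Esseen theorem, $\ell$ lies in any given unit interval with $Q_x$-probability at most $2u/\sqrt V$. By~\eqref{eq:lr} and~\eqref{eq:V}, the event has $P$-probability at most
\[
\frac{2u}{\sqrt V}\,\frac{e^{-\theta-(u-1)}}{1-e^{-1}}
\le\frac{\sqrt2\,u\,e^{-(u-1)/2}}{1-e^{-1}}\,\frac{e^{-\theta}}{\sqrt\theta}
\le\frac{3e^{-\theta}}{\sqrt\theta}.\qedhere
\]
\end{proof}

The next proposition is the core of the paper. It says that no code can beat a water-filling allocation at all levels simultaneously.

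\begin{prop}\label{prop:conv}
For every $m$ and $\delta>0$ there is $K_*\ge1$ with the following property. Take any network, a nonempty subset of the $m$ levels, and a water-filling allocation for these levels. Suppose that a code decodes each of these $U_j$ on a set $\dec_j$ with
\begin{equation}\label{eq:hyp}
1-P(\dec_j)\le K_*^{-1}e^{-\theta_j-K_*u_j}(1+\theta_j)^{-m/2-\delta}.
\end{equation}
Then $R_k\le r_k+K_*(1+1/\gamma_k)$ for some level $k$ in the subset.
\end{prop}

The proof is in Appendix~\ref{app:conv}. If the conclusion fails, then the last stream occupies more than its allocated capacity on many patterns near its outage boundary. We block further paths at random and steer these patterns to the outage boundary of the next level, while preserving the excess. Each step keeps roughly a fraction $\theta_j^{-1/2}$ of the tilted probability, so by~\eqref{eq:hyp} the code cannot be in outage on all surviving patterns. At the first level we reach a pattern whose packets carry more entropy than their capacity.

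\begin{theorem}\label{thm:main}
For every $m$ and $\delta>0$ there are constants $K$ and $L_0$ such that the following holds for every network of Section~\ref{sec:model} and all targets with $L_m\ge L_0$. Let
\begin{align*}
\theta_j^+&=L_j-\tfrac12\ln L_j+\ln(5m),\\
\theta_j^-&=L_j-(\tfrac m2+\delta)\ln L_j.
\end{align*}
\begin{enumerate}
\item If $R\in\mathcal{R}(\theta^+)$, then $((R_j-\capacity)^+)_j\in\mathcal{C}(\eps)$, and this tuple is achieved by superposition coding.
\item If $R\in\mathcal{C}(\eps)$, then $((R_j-K\capacity)^+)_j\in\mathcal{R}(\theta^-)$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Since $\theta_j^+\ge L_j/2$, Proposition~\ref{prop:ach} shows that layer $j$ fails with probability at most $3\sqrt2\,\eps_j/(5m)\le\eps_j/m$. A union bound over the layers $k\le j$ gives outage probability at most $\eps_j$.

2) Let $K_*$ be the constant of Proposition~\ref{prop:conv} for $\delta/2$, and let $K=2K_*+1$. Levels with $R_j\le K$ need no capacity. We discard them, and assume that some level remains. Put
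\[
\theta_j^*=L_j-\tfrac{m+\delta}{2}\ln(1+L_j)-\ln K_*,
\]
and take $L_0$ so large that $\theta_j^*-2K_*\ge\theta_j^-\ge2$. A sequence of positive rate is not decoded when all paths are blocked. Hence $\theta_j^*<L_j\le\sum_i\ln(1/q_i)$.

\emph{Choice of the allocation.} Choose $\theta_0\in(0,1)$ so small that every tilt with $\theta\le\theta_0$ has $u\le2$. This auxiliary number may depend on the network. On the box $\prod_j[\theta_0,\theta_j^*]\times\prod_j[1,R_j]$, use the allocation of Proposition~\ref{prop:wf} to define the map
\begin{align*}
\theta_j&\mapsto\max(\theta_0,\ \theta_j^*-K_*u_j),\\
\bar r_j&\mapsto\max\big(1,\ R_j-K_*(1+1/\gamma_j)\big).
\end{align*}
It is a continuous map of the box into itself, so it has a fixed point by Brouwer's theorem. At the fixed point $\theta_j\ne\theta_0$, since otherwise $u_j\le2$ and $\theta_j^*-K_*u_j\ge2>\theta_0$. Thus
\begin{equation}\label{eq:fixed}
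\theta_j=\theta_j^*-K_*u_j.
\end{equation}
As $\theta_j\le L_j$, this gives~\eqref{eq:hyp} with $\delta/2$. So some level $k$ has
\begin{equation}\label{eq:levelk}
R_k-K_*(1+1/\gamma_k)\le r_k=\alpha\bar r_k.
\end{equation}

\emph{The optimal value satisfies $\alpha\ge1$.} Suppose that $\alpha<1$. Then~\eqref{eq:levelk} and the fixed-point equation force $\bar r_k=1$, so $r_k<1$. We claim that $\gamma_k\ge1$. If $u_k\ge2$, this follows from~\eqref{eq:ugamma}. If $u_k<2$, then~\eqref{eq:fixed} and~\eqref{eq:V} give
\[
2\le\theta_k\le eV_k/2\le e\gamma_kr_k/2<e\gamma_k/2,
\]
and the claim follows again. Now~\eqref{eq:levelk} gives $R_k<1+2K_*=K$, a contradiction.

\emph{Conclusion.} We now have $r_j\ge\bar r_j\ge R_j-K_*(1+1/\gamma_j)$ for all $j$. By~\eqref{eq:fixed} and~\eqref{eq:ugamma}, $\theta_j-\theta_j^-\ge K_*(1-\gamma_j)$. Hence~\eqref{eq:tangent} yields
\[
\varphi(a_j,\theta_j^-)\ge r_j+K_*/\gamma_j-K_*\ge R_j-2K_*.\qedhere
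\]
\end{proof}

\begin{corollary}\label{cor:sup}
For every $m$ and $\delta>0$ there are constants $K$ and $L_0$ such that, on every network of Section~\ref{sec:model}, if $L_m\ge L_0$ and $R\in\mathcal{C}(\eps)$, then superposition coding achieves each of the following:
\begin{enumerate}
\item the rates $(R_j-K\capacity)^+$, with outage probabilities at most $\eps_jL_j^{(m-1)/2+\delta}$;
\item the rates $\big(R_j-K\capacity(1+\sqrt{\paths/L_j}\,\ln L_j)\big)^+$, with outage probabilities at most $\eps_j$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take the allocation given by part 2 of Theorem~\ref{thm:main} with $\delta/2$. For large $L_0$ we have $\theta_k^-\ge\theta_j^-\ge L_j/2$ whenever $k\le j$. After each rate is lowered by one more unit, Proposition~\ref{prop:ach} and a union bound give outage probability at most $5m\,\eps_jL_j^{(m-1+\delta)/2}$. This proves 1).

By Pinsker's inequality in each coordinate and the Cauchy--Schwarz inequality, $\varphi(a_j,0)-\varphi(a_j,\theta)\le\sqrt{\paths\theta/2}$. Convexity in $\theta$ then gives
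\[
\varphi(a_j,\theta_j^-)-\varphi(a_j,\theta_j^+)\le(\theta_j^+-\theta_j^-)\sqrt{\paths/(2\theta_j^-)}.
\]
Part 1 of Theorem~\ref{thm:main} now proves 2).
\end{proof}

In particular, when the targets decay exponentially in $\paths$, superposition coding meets the same targets with a loss of only $O(\ln\paths)$ path capacities. The next theorem, proved in Appendix~\ref{app:tight}, shows that the exponent in part 1 is exact.

\begin{theorem}\label{thm:tight}
Fix $m\ge2$, $\delta>0$ and $L_0$. There are targets with $L_m\ge L_0$ and a constant $\kappa>0$ such that the following holds for infinitely many $\paths$. On some network of $\paths$ independently blocked paths of capacity $\capacity$, a linear code achieves a tuple $R\in\mathcal{C}(\eps)$, while no superposition code achieves the rates $R_j-\kappa\capacity\sqrt{\paths}$ with outage probabilities at most $\eps_jL_j^{(m-1)/2-\delta}$.
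\end{theorem}

The following examples illustrate the region and the role of the hypotheses.

\noindent\emph{Example 1.} Let all paths have capacity $\capacity$ and blockage probability $q$, and let $\theta_j<\paths\ln(1/q)$. By symmetry and concavity, uniform allocations suffice, and $\mathcal{R}(\theta)$ is given by $\sum_jR_j/\kappa_j\le\capacity$. Here $\kappa_j\le(1-q)\paths$ is such that the constant vector $\kappa_j/\paths$ has divergence $\theta_j$ from $p$. This has the form of the priority encoding region of~\cite{PET}. Theorem~\ref{thm:main} shows that it remains nearly optimal when the groups may be asymmetric and may omit patterns. \hfill\qed

\noindent\emph{Example 2.} The constant rate gap cannot be removed. Take three paths of capacity $\capacity$ with blockage probabilities $(q^{3/2},q,q)$, where $q\to0$. The code $(U_1,U_2,U_1+U_2)$ of~\cite{source} has rates $(\capacity,\capacity)$ and outage probabilities $O(q^{5/2})$ and $O(q^2)$. A superposition code within polylogarithmic factors of these must decode $U_1$ at $100$ and $011$, and $U_2$ at $110$ and $101$. Adding the four constraints, the first one twice, gives $3R_1+2R_2\le4\capacity$. So some rate drops by at least $\capacity/5$. \hfill\qed

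\noindent\emph{Example 3.} Independence cannot be removed either. Replace each path of Example~2 by $n$ paths that are always blocked together. The loss becomes at least $n\capacity/5$, which is linear in the number of paths. \hfill\qed

\section{Conclusions and Future Work}\label{sec:conclusion}
For independent blockages, a fixed number of levels and small outage targets, we approximated the best rates over all groupings and all codes, uniformly over all networks of edge-disjoint paths. Up to a constant number of path capacities, the largest outage reduction that coding across $m$ streams can offer is a factor $(\ln(1/\eps))^{(m-1)/2+o(1)}$. Two questions remain. The first is the true size of the constant $K$, including its growth with $m$. The second is which models of correlated blockages still admit such a bound.

\appendices

\section{A Small-Ball Estimate}\label{app:ball}
The converse must keep several linear forms close to their means while bounding one more form from below. The point of the next lemma is that the one-sided condition costs only a constant factor.

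\begin{lemma}\label{lem:ball}
For every $d\ge1$ there is $K$ with the following property. Let $b\sim Q_x$ for any $x\in[0,1]^{\paths}$. For $0\le k\le d$, let $Y_k=\ip{w_k}{b-x}$ have variance $\sigma_k^2$, where $\|w_k\|_\infty\le1$. Then
\[
\Pr\Big(Y_0\ge-K,\ \max_{k\ge1}|Y_k|\le K\Big)\ge\frac1K\prod_{k=1}^d\frac1{1+\sigma_k}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: Gaussian comparison.} Let $Y\in\mathbb{R}^{d+1}$ be a sum of independent centered vectors whose coordinates are bounded by $r$ in absolute value. Let $\Sigma$ be its covariance, $G\sim\mathcal{N}(0,\Sigma)$, and $\Lambda=\det(I+\Sigma)^{1/2}$. We claim that, for each fixed Schwartz function $g$,
\begin{equation}\label{eq:llt}
\Lambda\,|\mathbb{E}g(Y)-\mathbb{E}g(G)|\to0\quad\text{as }r\to0,
\end{equation}
uniformly over all such $Y$.

Fix $T$, let $\|\xi\|_2\le T$, and put $S=\xi^{\top}\Sigma\xi$. For small $r$, Taylor expansion of each factor shows that the characteristic function of $Y$ is $\exp(-\frac S2(1+O(rT)))$. Its modulus is thus at most $e^{-S/4}$, and it differs from $e^{-S/2}$ by $O(rT)e^{-S/4}$. Moreover,
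\[
\int_{\|\xi\|_2\le T}\!e^{-S/4}d\xi\le e^{T^2/4}\!\int\! e^{-\xi^{\top}(I+\Sigma)\xi/4}d\xi=O_T(1/\Lambda).
\]
Fourier inversion gives~\eqref{eq:llt} whenever $\hat g$ has compact support.

Fix one such $g\ge0$ that is at least $1$ on the unit cube. Applying the modulus bound to its translates shows that, for small $r$, both $Y$ and $G$ lie in any translate of the cube with probability $O(1/\Lambda)$. Hence, for every Schwartz function $h$, both $\Lambda\,\mathbb{E}|h(Y)|$ and $\Lambda\,\mathbb{E}|h(G)|$ are $O(\sup_y(1+\|y\|_2)^{d+2}|h(y)|)$. Functions with compactly supported Fourier transform are dense in the Schwartz space, so~\eqref{eq:llt} follows in general.

\emph{Step 2: Choice of scale.} Take $Y=(r_0Y_0,rY_1,\dots,rY_d)$ with $0<r_0\le r\le1$. Put $\Sigma'=I-(I+\Sigma)^{-1}\preceq I$ and $G'\sim\mathcal{N}(0,\Sigma')$. For bounded $\chi$,
\begin{equation}\label{eq:gauss}
\mathbb{E}\big[e^{-\|G\|_2^2/2}\chi(G)\big]=\Lambda^{-1}\mathbb{E}\chi(G').
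\end{equation}
If $r_0=r$ gives $\Sigma'_{00}\le1/2$, we keep this value (case A). Otherwise we lower $r_0$ until $\Sigma'_{00}=1/2$ (case B). In both cases the $(0,0)$ entry of $(I+\Sigma)^{-1}$ is at least $1/2$. Cramer's rule and Hadamard's inequality give $\Lambda\le\sqrt2\prod_{k\ge1}(1+\sigma_k)$.

Let $M^2=10(d+1)$, so that $\Pr(\|G'\|_2>M)\le1/10$. Fix two smooth $[0,1]$-valued functions supported in $\{\|y\|_2\le M+1\}$. The first, $\chi_A$, equals $1$ on $\{\|y\|_2\le M\}$. The second, $\chi_B$, equals $1$ on $\{\|y\|_2\le M,\ y_0\ge1/2\}$ and vanishes for $y_0<0$. In case B we have $\Pr(G'_0\ge1/2)>1/5$. So in each case the corresponding $\chi$ has $\mathbb{E}\chi(G')\ge1/10$.

Choose $r$, depending only on $d$, so that the left side of~\eqref{eq:llt} is at most $1/20$ for both functions $g(y)=e^{-\|y\|_2^2/2}\chi(y)$. By~\eqref{eq:gauss}, $\chi(Y)>0$ with probability at least $1/(20\Lambda)$. The lemma follows with $K=\max(20\sqrt2,(M+1)/r)$.
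\end{proof}

\section{Proof of Proposition~\ref{prop:conv}}\label{app:conv}
We identify a pattern with its set of unblocked paths. A \emph{rank function} is a nondecreasing submodular function $f$ on patterns with $f(\mathbf 0)=0$ and value at most $1$ on each single path.

For a tilt $x$ and a vector $w$, let
\[
N_x(w)=\Big(\sum_iw_i^2x_i(1-x_i)\Big)^{1/2}+\|w\|_\infty.
\]
For a finite list $W$ of vectors, let $T_x(W,K)$ be the set of patterns $b$ with
\[
|\ell(b)|\le Ku,\qquad|\ip{w}{b-x}|\le KN_x(w)\quad(w\in W).
\]
The first condition confines $b$ to a thin slab. The others keep $b$ typical for the linear forms needed in later steps.

\begin{lemma}\label{lem:transfer}
Let $x\le x'$ be tilts and $t=x/x'$. Suppose that there is $t_0\in(0,1]$ with $t_i\ge t_0$ for all $i$, and $t_i=t_0$ whenever $x'_i<p_i$. For every list $W$ of $d$ vectors there is a list $W'$ of $3d+3$ vectors with the following property.

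Let $\Delta(b)=f(b)-\ip ab$, where $f$ is a rank function and $a\in[0,1]^{\paths}$ is supported on $\{i:x'_i<p_i\}$. For all $K'\ge1$ and $\delta>0$ there is $K\ge1$, depending only on $(d,K',\delta)$, such that the sets
\begin{align*}
B'&=T_{x'}(W',K')\cap\{\Delta\ge0\},\\
B&=T_x(W,K)\cap\{\Delta\ge-K\}
\end{align*}
satisfy, with $\theta=D(x\|p)$,
\[
Q_x(B)\ge\frac1K\left(\frac{Q_{x'}(B')}{\sqrt{1+\theta}}\right)^{1+\delta}.
\]
\end{lemma}
\begin{proof}
Primed quantities belong to $x'$ and unprimed ones to $x$. Implied constants depend only on $(d,K',\delta)$. Put $s=t(1-t)$ and $\nu=\eta-\eta'$, so that $0\le\nu\le\eta$. The list $W'$ consists of $\nu t$, $\eta s$, $\eta^2s$, and of $wt$, $ws$, $w^2s$ for each $w\in W$.

\emph{Step 1: Preliminary estimates.} Define
\begin{align*}
A&=\ip{\eta s}{x'}, & \Gamma^2&=\textstyle\sum_i\nu_i^2t_i^2x'_i(1-x'_i),\\
\Omega^2&=\ip{\eta^2s}{x'}, & J&=\textstyle\sum_i\dfrac{(s_ix'_i)^2}{x_i(1-x_i)}.
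\end{align*}
Since $\nu_i=\int_{x_i}^{x'_i}\frac{dy}{y(1-y)}$, we have
\[
\frac{1-t_i}{1-x_i}\le\nu_i\le\frac{1-t_i}{t_i(1-x'_i)}.
\]
We also have $sx'=x(1-t)\le x(1-x)$ and $t^2x'(1-x')\le x(1-x)$. Comparing term by term gives
\begin{equation}\label{eq:compare}
J\le A,\qquad\Gamma^2\le A,\qquad\Gamma^2\le V,\qquad\Omega^2\le V.
\end{equation}
In the same way, $N_{x'}(wt)$, $N_{x'}(ws)$ and $\ip{w^2s}{x'}^{1/2}$ are all at most $N_x(w)$.

Fix $b'\in B'$. A nonnegative $g\in W'$ satisfies $N_{x'}(g)\le(\|g\|_\infty\ip g{x'})^{1/2}+\|g\|_\infty$, and so
\begin{equation}\label{eq:positive}
|\ip g{b'}-\ip g{x'}|\le\tfrac14\ip g{x'}+2K'^2\|g\|_\infty.
\end{equation}
Put $\hat A=\ip{\eta s}{b'}$ and $\hat\Omega^2=\ip{\eta^2s}{b'}$. By~\eqref{eq:positive}, $\hat\Omega=O(\Omega+u)$ and $\ip{w^2s}{b'}=O(N_x(w)^2)$ for $w\in W$. Finally, let $\mu=\ip{\eta t}{x'-b'}$. Since $\eta't=t_0\eta'$ and $u'\le u$,
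\begin{equation}\label{eq:mu}
|\mu|=|t_0\ell'(b')+\ip{\nu t}{x'-b'}|\le K'(\Gamma+2u).
\end{equation}

\emph{Step 2: Steering.} We keep each unblocked path $i$ of $b'$ independently with probability $\tau_i$, where
\[
\tau=t-\zeta s-\xi\eta s
\]
and the scalars $\zeta,\xi$ depend on $b'$. The resulting pattern $b\le b'$ has law $Q_{\tau b'}$, and
\[
\mathbb{E}\,\ell(b)=\mu+\zeta\hat A+\xi\hat\Omega^2.
\]
Let $M$ be a large constant depending only on $K'$.

If $\Gamma\le Mu$, take $\zeta=\xi=\zeta^*=0$. Then $\mathbb{E}\,\ell(b)=O(u)$ by~\eqref{eq:mu}.

If $\Gamma>Mu$, then $A>M^2u^2$, and~\eqref{eq:positive} gives $A/2\le\hat A\le2A$. Put $\zeta^*=-\mu/\hat A$, so that $|\zeta^*|\le6K'\Gamma/A$. Let
\[
\omega=\min(\Gamma,\max(\Omega,Mu)).
\]
We take $\zeta$ to be $\zeta^*$ rounded up or down to an integer multiple of $\omega/A$, in a direction chosen below. There are two subcases.
\begin{itemize}
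\item If $\Omega\le Mu$, take $\xi=0$. Then $|\mathbb{E}\,\ell(b)|\le2\omega=2Mu$.
\item If $\Omega>Mu$, then $\Omega^2/2\le\hat\Omega^2\le2\Omega^2$ by~\eqref{eq:positive}. Take $\xi=(\zeta^*-\zeta)\hat A/\hat\Omega^2$. Then $\mathbb{E}\,\ell(b)=0$ and $|\xi|\le4/\Omega$.
\end{itemize}
In both subcases $|\zeta|$ and $|\zeta^*|$ are at most $7K'\Gamma/A\le7K'/\sqrt A$. For large $M$ we therefore have, in every case,
\begin{equation}\label{eq:small}
|\zeta|,\,|\zeta^*|,\,|\xi|u\le\tfrac14,\qquad\zeta^2J+\xi^2\hat\Omega^2=O(1).
\end{equation}
In particular $\tau\in[0,1]^{\paths}$ and $s/4\le\tau(1-\tau)\le9s/4$. The same bounds hold on the whole segment from $\tau$ to $t-\zeta s$.

The case distinction does not depend on $b'$. Let $n_\zeta$ be the number of values that $\zeta$ can take as $b'$ varies. It is $1$ if $\Gamma\le Mu$, and $O(\Gamma/\omega)$ otherwise. In every case, by~\eqref{eq:compare} and~\eqref{eq:V},
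\begin{equation}\label{eq:count}
n_\zeta\Big(1+\frac\Omega u\Big)=O\Big(1+\frac{\Gamma+\Omega}{u}\Big)=O(\sqrt{1+\theta}).
\end{equation}

\emph{Step 3: Preserving the sign of $\Delta$.} Order the unblocked paths of $b'$. Let $y_i\in[0,1]$ be the increase of $f$ when path $i$ is added to its predecessors, and let $y_i=0$ if $b'_i=0$. Put $v=y-a$, so that $\|v\|_\infty\le1$. By submodularity,
\begin{equation}\label{eq:minorant}
\Delta(b)\ge\ip vb\ \text{ for }b\le b',\qquad\Delta(b')=\ip v{b'}.
\end{equation}
Let $\tau^*=t-\zeta^*s$. The map $\psi(z)=z-\zeta^*z(1-z)$ is nonnegative and increasing on $[0,1]$. So $\tau^*_i=\psi(t_i)\ge\psi(t_0)$, with equality when $a_i>0$. When $a_i=0$ we have $v_i\ge0$. Hence
\[
\ip v{\tau^*b'}\ge\psi(t_0)\Delta(b')\ge0.
\]
If $\Gamma\le Mu$, then $\tau=\tau^*$. Otherwise $\tau-\tau^*$ is $\zeta^*-\zeta$ times a vector that does not depend on the direction of rounding, and we choose the direction that makes $\ip v{(\tau-\tau^*)b'}\ge0$. In every case $\mathbb{E}\ip vb\ge0$.

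\emph{Step 4: Landing in $B$.} For $w\in W$,
\[
\mathbb{E}\ip w{b-x}=\ip{wt}{b'-x'}-\zeta\ip{ws}{b'}-\xi\ip{w\eta s}{b'}.
\]
The first term is $O(N_x(w))$ because $wt\in W'$. Since $ws\in W'$, the Cauchy--Schwarz inequality gives
\begin{align*}
|\ip{ws}{b'}|&\le(\sqrt J+K')N_x(w),\\
|\ip{w\eta s}{b'}|&\le\hat\Omega\,\ip{w^2s}{b'}^{1/2}.
\end{align*}
By~\eqref{eq:small}, the mean of $\ip w{b-x}$ is thus $O(N_x(w))$. Its variance is $O(\ip{w^2s}{b'})=O(N_x(w)^2)$. The form $\ell(b)/u$ has mean $O(1)$ and standard deviation $O(1+\Omega/u)$.

Let $Z(b)$ be the logarithm of $Q_{\tau b'}(b)/Q_{(t-\zeta s)b'}(b)$. On the common support of these laws, $Z$ is an affine function of the bits with $s_ib'_i>0$. Its coefficients are at most $4|\xi|\eta_i\le1$ in absolute value, and its variance is $O(\xi^2\hat\Omega^2)=O(1)$. Its mean is a sum of binary divergences. Bounding each by the corresponding $\chi^2$-divergence shows that the mean is at most $4\xi^2\hat\Omega^2=O(1)$.

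Apply Lemma~\ref{lem:ball} under $Q_{\tau b'}$ with $w_0=v$. The two-sided forms are the centered versions of $\ell/u$, of $Z$, and of $\ip w{\cdot}/N_x(w)$ for the nonzero $w\in W$. By~\eqref{eq:minorant}, for a large enough $K$, the event $\{b\in B,\ Z(b)\le O(1)\}$ has probability at least a positive constant times $(1+\Omega/u)^{-1}$. Changing measure, there is a constant $\beta>0$ with
\[
Q_{(t-\zeta s)b'}(B)\ge\beta\,(1+\Omega/u)^{-1}.
\]

\emph{Step 5: Removing the shift.} One value of $\zeta$ is used on a subset of $B'$ of probability at least $Q_{x'}(B')/n_\zeta$. Fix this value and put $\tilde x=(t-\zeta s)x'$. Averaging $Q_{(t-\zeta s)b'}$ over $b'\sim Q_{x'}$ gives $Q_{\tilde x}$. By~\eqref{eq:count},
\[
Q_{x'}(B')=O(\sqrt{1+\theta})\,Q_{\tilde x}(B).
\]
Under $Q_x$, the ratio $Q_{\tilde x}/Q_x$ is a product of independent factors of mean one. They lie in $[3/4,5/4]$ because $1-t\le1-x$, and their variances sum to $\zeta^2J=O(1)$. By Taylor expansion of each factor, the moment of order $1+1/\delta$ of the ratio is $\exp(O(\zeta^2J))=O(1)$. H\"older's inequality gives $Q_{\tilde x}(B)=O(Q_x(B)^{1/(1+\delta)})$, which proves the lemma.
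\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
Relabel the chosen levels as $1,\dots,h$, where $h\le m$, so that $\lambda_1\ge\dots\ge\lambda_h$. This is harmless, because we will not use the nesting of the sets $\dec_j$. Put $x^{h+1}=p$ and $\theta_{h+1}=0$. Then $x^j\le x^{j+1}$ and $\theta_j\ge\theta_{j+1}$.

By~\eqref{eq:wf}, the pair $(x^j,x^{j+1})$ satisfies the hypothesis of Lemma~\ref{lem:transfer}. We take $t_0=\lambda_{j+1}/\lambda_j$ for $j<h$, and $t_0=\min_it_i$ for $j=h$. Also, $\sum_{k>j}a_k$ is supported on $\{i:x^{j+1}_i<p_i\}$.

Along a subsequence of blocklengths, the limits
\[
f_j(b)=\lim\tfrac1nH(X_b\mid U_1,\dots,U_j),\qquad0\le j\le h,
\]
exist, and they are rank functions. Define
\[
\Delta_j(b)=f_j(b)-\textstyle\sum_{k>j}\ip{a_k}b.
\]
Then $\Delta_h\ge0$. Since $\sum_ka_k=c$, we also have $\Delta_0\le0$. By Fano's inequality and the independence of the sources,
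\begin{equation}\label{eq:step}
\Delta_{j-1}(b)=\Delta_j(b)+R_j-\ip{a_j}b\qquad(b\in\dec_j).
\end{equation}

Let $W_1$ be the empty list, and let $W_{j+1}$ be the list that Lemma~\ref{lem:transfer} produces from $W_j$ and $(x^j,x^{j+1})$. Their lengths are bounded in terms of $m$. Define $e_{h+1}=0$ and $e_j=(1+\delta')(e_{j+1}+1/2)$, where $\delta'>0$ is so small that $e_1\le m/2+\delta$.

Suppose that $R_j>r_j+K_*(1+1/\gamma_j)$ for every $j$. We show by downward induction that there are $K_j\ge1$ and $\beta_j>0$, depending only on $(m,h,\delta)$ and not on $K_*$, such that
\begin{equation}\label{eq:induction}
Q_{x^j}\big(T_{x^j}(W_j,K_j)\cap\{\Delta_{j-1}\ge0\}\big)\ge\frac{\beta_j}{(1+\theta_j)^{e_j}},
\end{equation}
provided that $K_*\ge\max_j\max(K_j,1/\beta_j)$. For $j=h+1$ this follows from Chebyshev's inequality, since $\Delta_h\ge0$ and the form $\ell$ of the tilt $p$ is zero.

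Assume~\eqref{eq:induction} for $j+1$. By Lemma~\ref{lem:transfer} with $\delta'$, and since $\theta_{j+1}\le\theta_j$, there are $K_j$ and $\beta_j$ such that
\[
B=T_{x^j}(W_j,K_j)\cap\{\Delta_j\ge-K_j\}
\]
has $Q_{x^j}(B)\ge2\beta_j(1+\theta_j)^{-e_j}$. By~\eqref{eq:lr} and~\eqref{eq:hyp},
\[
Q_{x^j}(B\setminus\dec_j)\le e^{\theta_j+K_ju_j}(1-P(\dec_j))\le\frac{\beta_j}{(1+\theta_j)^{e_j}}.
\]
On $B$, using~\eqref{eq:ugamma},
\[
\ip{a_j}b=r_j-\ell_j(b)/\gamma_j\le r_j+K_j(1+1/\gamma_j).
\]
We require in addition that $K_*\ge2\max_jK_j$. Then~\eqref{eq:step} gives $\Delta_{j-1}>0$ on $B\cap\dec_j$, which proves~\eqref{eq:induction} for $j$.

The step $j=1$ produces a pattern with $\Delta_0>0$, a contradiction. Taking the largest required $K_*$ over $h\le m$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}
\noindent\textbf{Parameters.}
Fix $1+\delta/(2m)>v_1>\dots>v_m=1$. For a large number $z$, put $w_k=zv_k$, $w_{m+1}=0$, and $\Theta_j=\frac12\sum_{k\ge j}w_k^2$. The targets are
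\[
\eps_1=e^{-\Theta_1}z^{\delta-m},\qquad\eps_j=e^{-\Theta_j}\quad(j\ge2).
\]
For large $z$ they are increasing in $j$, and each $L_j$ is of order $z^2$ and at least $L_0$. Write $\eps'_j=\eps_jL_j^{(m-1)/2-\delta}$ for the relaxed targets.

Define positive numbers $\tilde w_k$ by
\[
\tilde w_1^2=w_1^2+(2m+\delta)\ln z,\qquad\tilde w_m^2=w_m^2-2m\ln z,
\]
and $\tilde w_k=w_k$ for $1<k<m$. Put $z_j=(\sum_{k\ge j}\tilde w_k^2)^{1/2}$, and let $\Phi$ be the standard normal distribution function. Then $\Phi(-z_1)$ is of order $e^{-\Theta_1}z^{-1-\delta/2}$, whereas $\eps'_1=O(e^{-\Theta_1}z^{-1-\delta})$. For $j\ge2$, $\Phi(-z_j)$ is of order $e^{-\Theta_j}z^{m-1}$, whereas $\eps'_j=O(e^{-\Theta_j}z^{m-1-2\delta})$. So, for large $z$,
\begin{equation}\label{eq:quantile}
\eps'_j<\Phi(-z_j)\quad\text{for all }j.
\end{equation}
Also, for large $z$,
\[
\sum_k(\tilde w_k-w_k)=\frac{\ln z}{2z}\Big(\frac{2m+\delta}{v_1}-2m+o(1)\Big)>0.
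\]
Once $z$ is fixed, we can thus choose $\vartheta\in(0,1/2)$ with
\begin{equation}\label{eq:gap}
g=(1-m\vartheta)\sum_k\tilde w_k-\sum_kw_k>0.
\end{equation}

\noindent\textbf{The network.}
Let $N\to\infty$ with all the above parameters fixed. There are $m$ classes of unit-capacity paths. Class $k$ has blockage probability $\pi_k=\vartheta^{m+1-k}$ and consists of $\lceil N/(\pi_k(1-\pi_k))\rceil$ paths. Thus $\paths$ is of order $N$. The number $S_k$ of unblocked paths in class $k$ has mean $\mu_k=N/\pi_k+O(1)$ and variance in $[N,N+1]$. Set $R_k=\lfloor\mu_k-w_k\sqrt N\rfloor$. The variables $Y_k=(S_k-R_k)/\sqrt N$ converge in law to independent $\mathcal{N}(w_k,1)$ variables.

\noindent\textbf{The joint code.}
Let $U_k$ consist of $R_k$ symbols of a large finite field. Each path of class $k$ carries one generic linear combination of the symbols of $U_1,\dots,U_k$.

Suppose that $Y_h+\dots+Y_l\ge0$ for every $h\le l$. By Hall's theorem, the symbols of $U_1,\dots,U_l$ can then be matched to distinct received packets of classes at most $l$ that involve them. The corresponding determinant is a nonzero polynomial in the coefficients. Over a large enough field, one choice of coefficients makes all these finitely many determinants nonzero, so $U_1,\dots,U_l$ are decoded.

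Let $l$ be the largest index in $\{0,\dots,m\}$ that maximizes $Y_1+\dots+Y_l$. It satisfies the condition above. If $l<j$, then one of the events
\[
F_h=\{Y_h+\dots+Y_k<0\text{ for all }k\ge h\},\qquad h\le j,
\]
occurs, namely $F_{l+1}$. The limiting density of $(Y_h,\dots,Y_m)$ is at most $\exp(-\Theta_h+\sum_{k\ge h}w_ky_k)$, and
\[
\sum_{k\ge h}w_ky_k=\sum_{k\ge h}(w_k-w_{k+1})(y_h+\dots+y_k).
\]
Integrating over the negative values of these partial sums gives
\[
\lim_{N\to\infty}\Pr(F_h)\le\frac{e^{-\Theta_h}}{\prod_{k\ge h}(w_k-w_{k+1})}=O\Big(\frac{e^{-\Theta_h}}{z^{m-h+1}}\Big),
\]
where the implied constant depends only on the $v_k$. For $z$ large enough, the sum over $h\le j$ is strictly less than $\eps_j$. Hence $R\in\mathcal{C}(\eps)$ for all large $N$.

\noindent\textbf{Superposition codes.}
Suppose that, for infinitely many $N$, an allocation achieves the rates $R'_j=R_j-g\sqrt N/(2m)$ with outage probabilities at most $\eps'_j$. We may assume that it uses all the capacity. Let $\alpha_{jk}$ be the average of $a_{ji}$ over class $k$, so that $\sum_j\alpha_{jk}=1$. The variable $\ip{a_j}b$ has mean $M_j=\sum_k\alpha_{jk}\mu_k$ and variance $\sigma_j^2\ge N\sum_k\alpha_{jk}^2$.

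Markov's inequality gives $M_j\ge(1-\eps'_j)R'_j$, which is of order $N$. So $\sigma_j\to\infty$, and the central limit theorem gives $P(\ip{a_j}b\le M_j-z_j\sigma_j)\to\Phi(-z_j)$. By~\eqref{eq:quantile}, for large $N$,
\begin{equation}\label{eq:backoff}
R'_j\le M_j-z_j\sigma_j.
\end{equation}
In particular $M_j\ge\mu_j-O(\sqrt N)$ for all $j$. Since $\sum_jM_j=\sum_j\mu_j$, we also have $M_j\le\mu_j+O(\sqrt N)$. For $k<j$ it follows that $\alpha_{jk}\le M_j/\mu_k\le\vartheta+o(1)$. Hence $\sum_{j\le k}\alpha_{jk}\ge1-m\vartheta$ for large $N$. By the Cauchy--Schwarz inequality and~\eqref{eq:gap},
\[
\sum_j\frac{z_j\sigma_j}{\sqrt N}\ge\sum_j\sum_{k\ge j}\tilde w_k\alpha_{jk}\ge\sum_kw_k+g.
\]
On the other hand, summing~\eqref{eq:backoff} over $j$ bounds the left side by $\sum_kw_k+g/2+o(1)$. This is a contradiction. Since $\paths$ is of order $N$, the theorem holds with any $\kappa>0$ such that $\kappa\sqrt{\paths}\le g\sqrt N/(2m)$ for all large $N$. \hfill\qed

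\end{document}
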